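# Learning Preferences from a Single Ranking: A Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that one user ranks $m$ items according to the Plackett–Luce model, with log-weights that are linear in known $s$-dimensional features. We determine exactly which feature sequences allow the coefficients to be estimated consistently as $m\to\infty$ with $s$ fixed. The features need not be bounded, random or well conditioned. We first bound the Hellinger affinity of any two Plackett–Luce distributions from both sides by one explicit sum over pairs of items. We then prove a Kakutani dichotomy: two infinite Plackett–Luce rankings have equivalent laws if this sum stays bounded, and singular laws otherwise. The coefficients can be learned if and only if the sum diverges for every pair of distinct parameters, and one estimator succeeds in all such cases. For every design, its squared Hellinger error summed along the observed list is $O_{\mathbb P}(s\log 2s)$, with no dependence on $m$ or on the range of the scores. We do not give an efficient algorithm for this estimator. Listwise maximum likelihood cannot replace it: we construct a learnable problem with unbounded features in $\mathbb R^4$ on which maximum likelihood is inconsistent.

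## 1. Introduction

How much does one long ranking reveal about the person who produced it? Wu, Hsieh and Sharpnack (2018) ask whether preferences can be learned consistently from a single user, given item features and a parametric model. We answer this question for the linear Plackett–Luce model with arbitrary features. We start with what is already known.

### 1.1 A brief history of the single-user problem

Listwise methods fit a probability model to an entire ranking (Cao et al., 2007; Xia et al., 2008). Wu et al. (2018) analyze the listwise likelihood by writing the ranking as the order of independent exponential variables. For one user with bounded features and scores, they bound the Kullback–Leibler error by $O_{\mathbb P}(\sqrt{sm}\log m)$. They interpret this as consistency relative to random guessing. It does not determine when the parameter can be recovered.

The listwise likelihood is also the partial likelihood of Cox (1972). Survival analysis therefore supplies sufficient conditions, which require the features to be randomly sampled or asymptotically stable (Tsiatis, 1981; Andersen and Gill, 1982). Error bounds for Plackett–Luce estimation typically assume bounded scores (Hajek et al., 2014; Han and Xu, 2023; Liu et al., 2026). Without that assumption, Goswami (2026) compares the Fisher information of one ranking with a score-dependent Laplacian, which is a local statement. Gnedin (2023) studies infinite rankings with arbitrary weights and their order types.

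For independent observations, exact answers are classical. Kakutani (1948) showed that two products of equivalent factors are either equivalent or singular, and that a series decides which. In linear regression, least squares is consistent when the smallest eigenvalue of the Gram matrix diverges (Lai et al., 1978), and under Gaussian noise this is also necessary. For dependent observations, the general criterion of Kabanov, Liptser and Shiryaev (1977) is a random series, and there need not be a dichotomy.

A ranking has no evident product structure, since each new item can be inserted anywhere in the list. To our knowledge, neither a dichotomy nor an exact learnability condition was available for it.

### 1.2 Contributions of this work

All of our results concern complete rankings without ties.

- We determine the Hellinger distance between any two Plackett–Luce distributions up to absolute constants (Theorem 1).
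- We prove a Kakutani dichotomy for infinite rankings, with a deterministic criterion (Theorem 2).
- For linear log-weights, we give an estimator whose error bound holds for every design and does not depend on the number of items (Theorem 3).
- For linear log-weights in fixed dimension, we characterize learnability, and show that this estimator is consistent on the whole parameter space whenever any estimator is (Theorem 4).
- We show that listwise maximum likelihood lacks this property (Theorem 5).

Our estimator follows the idea of replacing likelihood ratios by bounded tests, as in the $\rho$-estimators of Baraud, Birgé and Sart (2017). For independent data, their bounds based on VC dimension contain a logarithm of the sample size. An exact characterization cannot tolerate such a factor, because information may accumulate arbitrarily slowly in $m$.

## 2. Methodology

### 2.1 Permutation probability

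A score vector $x\in\mathbb R^m$ gives item $j$ the weight $e^{x_j}$. For a nonempty set $R$ of items, let
$$W_x(R)=\sum_{j\in R}e^{x_j},\qquad p^x_R(j)=\frac{e^{x_j}\mathbf 1\{j\in R\}}{W_x(R)}.$$
For a ranking $\pi$, let $R_t=\{\pi_t,\dots,\pi_m\}$ be the items that remain at step $t$, and write $p_t^x=p^x_{R_t}$. The Plackett–Luce model (Luce, 1959; Plackett, 1975) is
$$P_x(\pi)=\prod_{t=1}^m p^x_t(\pi_t).$$
Any positive link $\phi$ is covered by taking $x_j$ to be the logarithm of the resulting weight.

For $i\ne j$, define
$$c_{ij}(x)=\mathbb E_x\sum_{t=1}^m p^x_t(i)\,p^x_t(j).$$
The Fisher information in a direction $\Delta\in\mathbb R^m$ is $\sum_{i<j}c_{ij}(x)(\Delta_i-\Delta_j)^2$. We define the *energy* between two score vectors $x$ and $y=x+\Delta$ by
$$\mathcal E(x,y)=4\sum_{i<j}c_{ij}\Big(\frac{x+y}2\Big)\sinh^2\Big(\frac{\Delta_i-\Delta_j}4\Big).\tag{1}$$

In the *linear model*, $x_j=\beta^\top z_j$, where the features $z_j\in\mathbb R^s$ are known and $\beta\in\mathbb R^s$ is not. This is the simple ranking setting of Wu et al. (2018) with $\phi=\exp$ and without norm constraints. We then write $P_\beta$, $p_t^\beta$, $c_{ij}(\beta)$ and $\mathcal E(\beta,\beta')$.

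### 2.2 Deriving the objective function

We measure the disagreement between two parameters along the observed list by
$$H(\beta,\beta')=\sum_{t=1}^m\bigg[1-\Big(\sum_j\sqrt{p_t^\beta(j)\,p_t^{\beta'}(j)}\Big)^2\bigg].\tag{2}$$
Each term is within a factor of two of the squared Hellinger distance between two predictions of the next item.

The derivative of the log-likelihood in a direction $h$ is $\sum_t\sum_jp_t^\beta(j)\,h^\top(z_{\pi_t}-z_j)$. A single surprising choice can dominate this sum, so we clip its terms. With $\tau(u)=\max(-1,\min(u,1))$, let
$$S(\beta,h)=\sum_{t=1}^m\sum_jp_t^\beta(j)\,\tau\big(h^\top(z_{\pi_t}-z_j)\big).$$
Since $\tau$ is odd, every step has conditional mean zero under $P_\beta$. A large value is evidence against $\beta$. Our objective is the strongest such evidence, after a penalty:
$$\Phi(\beta)=\sup_{\beta'\in\mathbb R^s}\big\{S(\beta,\beta'-\beta)-10^{-5}H(\beta,\beta')\big\}\in[0,m].\tag{3}$$
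The *clipped listwise estimator* $\hat\beta$ is any function of the ranking that satisfies $\Phi(\hat\beta)\le\inf\Phi+1$. We have not optimized the constant in (3).

## 3. Theory

Throughout, $c$ and $C$ denote positive absolute constants, whose values may change from line to line.

### 3.1 Generative mechanism for infinite rankings

Let $Y_j$ be independent exponential variables with rates $e^{x_j}$. Sorting them in increasing order gives a ranking with law $P_x$. This classical fact is Theorem 1 of Wu et al. (2018). We use two consequences of the construction.

**(E1)** The ranking induced on a subset of the items is again Plackett–Luce, and disjoint subsets are ranked independently.

**(E2)** The process $R(\theta)=\{j:Y_j>\theta\}$ is Markov. With finitely many items, it spends time $E_t/W_x(R_t)$ in state $R_t$, where the $E_t$ are independent standard exponentials that are also independent of $\pi$.

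By (E2) and the identity $1/W=\int_0^\infty e^{-uW}du$, the coefficients in (1) have a closed form. With $w_j=e^{x_j}$,
$$c_{ij}(x)=w_iw_j\int_0^\infty\!\!\int_0^\infty e^{-(\theta+u)(w_i+w_j)}\prod_{k\ne i,j}\big(1-e^{-\theta w_k}+e^{-(\theta+u)w_k}\big)\,du\,d\theta .$$

Our first result shows that the energy controls the Hellinger affinity
$$\rho(x,y)=\sum_\pi\sqrt{P_x(\pi)P_y(\pi)}.$$

**Theorem 1.** *For every $m$ and all $x,y\in\mathbb R^m$,*
$$e^{-\mathcal E(x,y)}\le\rho(x,y)^2\le\frac1{1+\mathcal E(x,y)}.$$

Thus $1-\rho^2$ lies between $\frac12\min(\mathcal E,1)$ and $\min(\mathcal E,1)$. Its ratio to $\mathcal E$ tends to one as $\mathcal E\to0$, uniformly in $m$ and in the scores.

An infinite sequence of scores defines, through the same variables $Y_j$, a random linear order on $\mathbb N$. We denote its law by $P_x^\infty$. A subscript $m$ indicates that a quantity is computed from the first $m$ items.

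**Theorem 2.** *For any two real sequences $x$ and $y$, exactly one of the following holds.*

1. *$\sup_m\mathcal E_m(x,y)<\infty$, and $P_x^\infty$ and $P_y^\infty$ are mutually absolutely continuous.*
2. *$\mathcal E_m(x,y)\to\infty$, and $P_x^\infty$ and $P_y^\infty$ are mutually singular.*

### 3.2 Statistical guarantees

Theorem 2 separates parameters two at a time. Estimation requires separating a continuum of them at once, and for this we need concentration. Wu et al. (2018) bound the effect of moving one item in the worst case, at a cost exponential in the range of the scores. Averaging over the position of that item removes the cost for the following sums.

**Lemma 1.** *Let $x\in\mathbb R^m$ and $g:[m]^3\to[0,1]$. Let $\bar g(R)$ be the mean of $g$ over three independent draws from $p_R^x$, and let $B=\sum_t\bar g(R_t)$. Under $P_x$,*
$$\log\mathbb E\,e^{\lambda(B-\mathbb EB)}\le C\lambda^2\,\mathbb EB\qquad\text{for }|\lambda|\le c.$$

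Together with a localized covering argument, this gives a bound that needs no assumption on the design.

**Theorem 3.** *Let $m$, $s$, the features $z_1,\dots,z_m\in\mathbb R^s$ and the parameter $\beta^\star$ be arbitrary, and let $\pi\sim P_{\beta^\star}$. For each $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$H(\beta^\star,\hat\beta)+\sum_{i<j}c_{ij}(\beta^\star)\min\Big\{1,\big[(\hat\beta-\beta^\star)^\top(z_i-z_j)\big]^2\Big\}\le C\Big(s\log 2s+\log\frac1\delta\Big).$$

The second term is the squared error in the Fisher norm, truncated pair by pair.

The proof uses only $\Phi(\hat\beta)\le\Phi(\beta^\star)+1$, so the minimization may be restricted to any set containing $\beta^\star$. If the scores are uniformly bounded on that set, the second term controls the Kullback–Leibler error, up to a factor depending on the bound. This error is then $O_{\mathbb P}(s\log2s)$, compared with $O_{\mathbb P}(\sqrt{sm}\log m)$ in Wu et al. (2018).

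We now state the main result. An estimator here is a sequence of functions, the $m$th of which sees the ranking of the first $m$ items.

**Theorem 4.** *Consider the linear model with any sequence $z_1,z_2,\ldots\in\mathbb R^s$. The following are equivalent.*

*(a) Some estimator is consistent in probability at every $\beta\in\mathbb R^s$.*

*(b) $\mathcal E_m(\beta,\beta')\to\infty$ whenever $\beta\ne\beta'$.*

*(c) The clipped listwise estimator is consistent in probability, uniformly on compact sets.*

*(d) Some estimator is almost surely consistent at every $\beta\in\mathbb R^s$.*

*Moreover, the clipped listwise estimator is consistent in probability at any single $\beta$ such that $\mathcal E_m(\beta,\beta')\to\infty$ for all $\beta'\neq\beta$.*

Let $I_m(\beta)$ be the Fisher information matrix. Since $4\sinh^2(u/4)\ge u^2/4$, we have
$$\mathcal E_m(\beta,\beta+h)\ge\tfrac14h^\top I_m(\beta+h/2)\,h.$$
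This gives a sufficient condition that needs no further regularity.

**Corollary 1.** *If $\lambda_{\min}(I_m(\beta))\to\infty$ for every $\beta$, then (a)–(d) hold.*

The log-likelihood is concave, so one might expect its maximizer to satisfy Theorem 4 as well. It does not.

**Theorem 5.** *There is an unbounded feature sequence in $\mathbb R^4$ that satisfies (a)–(d) and has the following property. Let $\beta^\star=(1,0,0,0)$. For infinitely many $m$, with probability at least $1/4$, some point of $\{1\}\times[-1,1]^3$ has greater likelihood than every $\beta$ with $\|\beta-\beta^\star\|_\infty\le1/10$.*

Maximum likelihood over $\mathbb R^4$, or over any ball of radius at least 2 about the origin, is therefore inconsistent for this design.

## 4. Examples

### 4.1 Bounded features

Suppose that the features are bounded. Fix $\beta\ne\beta'$ and put $\Delta_j=(\beta'-\beta)^\top z_j$. Up to factors independent of $m$, the energy equals
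$$\sum_{i<j}c_{ij}(\Delta_i-\Delta_j)^2=\mathbb E\sum_t\operatorname{Var}_{p_t}(\Delta),$$
evaluated at the midpoint. Since $\mathbb E\sum_tp_t(j)=1$, this is at most $\sum_{j\le m}(\Delta_j-\bar\Delta_m)^2$, where a bar denotes the average over the first $m$ items.

For a matching lower bound, let $\Lambda$ bound the ratios of the midpoint weights. Two given items both survive the first $\lfloor m/(8\Lambda)\rfloor$ steps with probability at least $1/2$. While an item remains, its choice probability is at least $1/(\Lambda m)$. Hence $c_{ij}\ge1/(16\Lambda^3m)$.

It follows that $\beta$ is learnable exactly when
$$\lambda_{\min}\Big(\sum_{j\le m}(z_j-\bar z_m)(z_j-\bar z_m)^\top\Big)\to\infty .$$
Here we used that these matrices increase with $m$, so divergence in every direction is uniform over directions. This is also the condition for Gaussian regression with an unknown intercept.

### 4.2 A threshold for unbounded features

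Let $s=1$ and $z_j=\log j!$. While items $i$ and $j$ both remain, the sum of $p_t(i)+p_t(j)$ has mean one. This gives $c_{ij}\le w_iw_j/(w_i+w_j)^2$. Since $4\sinh^2(u/4)\le e^{|u|/2}$, for $\beta,\beta'>1$ we obtain
$$\sup_m\mathcal E_m(\beta,\beta')\le\sum_{i<j}(i!/j!)^{\min(\beta,\beta')}<\infty.$$
All parameters above 1 therefore have equivalent laws, and no estimator is consistent at two of them.

Now let $|\beta|\le1$ and $\beta'\ne\beta$. The comparisons between items $2k-1$ and $2k$ are independent, with log-odds $\beta\log2k$ or $\beta'\log 2k$. Their squared Hellinger distances are at least of order $1/k$, so the two laws are singular. By Theorem 4, the clipped estimator is consistent at every $\beta\in[-1,1]$.

## 5. Conclusions

In the linear Plackett–Luce model, one ranking determines a user's preferences in the limit exactly when the energy (1) diverges between all distinct parameters. Clipping the listwise score gives an estimator that works whenever this condition holds, whereas maximum likelihood can fail. We leave open whether the same guarantee can be achieved in polynomial time, and whether the factor $\log2s$ in Theorem 3 is needed.

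## A. Supplement: Proofs

### A.1 The affinity bound

For score vectors $x$ and $y=x+\Delta$, let $\bar x=(x+y)/2$ and
$$\kappa(R)=\sum_j\sqrt{p_R^x(j)p_R^y(j)}=\frac{W_{\bar x}(R)}{\sqrt{W_x(R)W_y(R)}},\qquad \kappa_t=\kappa(R_t).$$

**Proof of Theorem 1.** With $p=p^{\bar x}_R$,
$$\kappa(R)^{-2}-1=\sum_{i,j}p(i)p(j)\big(e^{(\Delta_i-\Delta_j)/2}-1\big)=4\sum_{i<j}p(i)p(j)\sinh^2\frac{\Delta_i-\Delta_j}4 .$$
Hence $\mathcal E=\mathbb E_{\bar x}\sum_t(\kappa_t^{-2}-1)$.

Let $\rho(R)$ be the affinity between the two laws on rankings of $R$, with $\rho(\emptyset)=1$ and $\rho=\rho([m])$. Since $\sqrt{p^x_Rp^y_R}=\kappa(R)\,p_R^{\bar x}$,
$$\rho(R)=\kappa(R)\sum_{j\in R}p_R^{\bar x}(j)\,\rho(R\setminus j).\tag{4}$$
Iterating gives $\rho=\mathbb E_{\bar x}\prod_t\kappa_t$. By Jensen's inequality,
$$\log\rho^2\ge-\mathbb E_{\bar x}\sum_t\log\kappa_t^{-2}\ge-\mathcal E.$$

For the upper bound, (4) and Jensen's inequality give
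$$\mathbb E_{\bar x}[\rho(R_{t+1})^2\mid R_t]\ge\rho(R_t)^2\kappa_t^{-2}.$$
Passing to a marginal can only increase affinity, so (E1) gives $\rho(R)\ge\rho$ for every $R$. Summing over $t$ yields
$$1-\rho^2\ge\mathbb E_{\bar x}\sum_t\rho(R_t)^2(\kappa_t^{-2}-1)\ge\rho^2\mathcal E.\qquad\square$$

### A.2 The dichotomy

We work with the exponential variables for $x$. Put $w_j=e^{x_j}$, $w'_j=e^{y_j}$ and $F(u)=(1-e^{u/2})^2$. For finite nonempty $R$, minimizing a quadratic in $e^{-\gamma/2}$ gives
$$G(R):=\min_{\gamma\in\mathbb R}\sum_{j\in R}w_jF(\Delta_j-\gamma)=W_x(R)\big(1-\kappa(R)^2\big).\tag{5}$$
Set $G(\emptyset)=0$. The first expression shows that $G$ increases with $R$. Define
$$A_m=\int_0^\infty G\big(R(\theta)\cap[m]\big)\,d\theta=\sum_{t=1}^mE_t(1-\kappa_t^2),\tag{6}$$
where the second form is (E2) for the first $m$ items. The sequence $A_m$ increases to a limit $A_\infty$.

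**Lemma 2.** $\rho_m^4\le\mathbb Ee^{-A_m}\le1/(1+\mathbb EA_m)$.

*Proof.* Let $L_m=P_y(\pi)/P_x(\pi)$ on the first $m$ items. Both $L_m$ and $\sqrt{L_m}/\prod_t\kappa_t$ have mean one. Write
$$\sqrt{L_m}=\Big(\sqrt{L_m}\Big/\prod_t\kappa_t\Big)^{1/2}\cdot L_m^{1/4}\cdot\Big(\prod_t\kappa_t\Big)^{1/2}.$$
Hölder's inequality with exponents $2,4,4$ gives
$$\rho_m^4\le\mathbb E\prod_t\kappa_t^2\le\mathbb Ee^{-\sum_t(1-\kappa_t^2)}\le\mathbb Ee^{-A_m}.$$
The last step is Jensen's inequality conditional on $\pi$.

For $R\subseteq[m]$, let $u(R)$ be the value of $\mathbb Ee^{-A_m}$ when only the items of $R$ are present. Since $G$ is increasing, $u(R)\ge u([m])$. Write $G_\theta=G(R(\theta)\cap[m])$. Then
$$1-e^{-A_m}=\int_0^\infty G_\theta\exp\Big(-\int_\theta^\infty G_{\theta'}\,d\theta'\Big)d\theta .$$
Taking expectations and using the Markov property gives $1-u([m])\ge u([m])\,\mathbb EA_m$. $\square$

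**Lemma 3.** *If $\mathbb EA_\infty<\infty$, then $P_x^\infty\ll P_y^\infty$.*

*Proof. Step 1: a finite centering constant.* Let $G_\infty(\theta)=\lim_mG(R(\theta)\cap[m])$. This is finite for almost every pair $(Y,\theta)$. We claim that for almost every such pair,
$$\sum_{j\in R(\theta)}w_jF(\Delta_j-\gamma)<\infty\quad\text{for some }\gamma\in\mathbb R.\tag{7}$$

We may assume that $R(\theta)$ is nonempty. With $b=e^{-\gamma/2}$, the summands are $(\sqrt{w_j}-b\sqrt{w_j'})^2$. If $G_\infty(\theta)<\infty$, the minimizing values of $b$ are bounded in $m$. By Fatou's lemma, a limit point $b\ge0$ satisfies
$$\sum_{j\in R(\theta)}\big(\sqrt{w_j}-b\sqrt{w'_j}\big)^2\le G_\infty(\theta).$$
So (7) can fail only if $\sum_{R(\theta)}w_j<\infty$ and $\sum_{R(\theta)}w'_j=\infty$.

Fix $\theta$, and condition on a set $R(\theta)$ with these two properties. Such a set is infinite. By Borel–Cantelli, only finitely many of its items leave in any bounded time interval, so both properties persist at every $\theta'>\theta$. At those times only $b=0$ gives a finite sum, and therefore $G_\infty(\theta')\ge\sum_{R(\theta')}w_j$. Hence
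$$A_\infty\ge\sum_{j\in R(\theta)}w_j(Y_j-\theta).$$
The right side is a sum of infinitely many independent standard exponentials, so it is infinite. Thus the two properties have probability zero for each $\theta$, and Fubini's theorem proves (7).

*Step 2: small powers of the likelihood ratio.* For $0<\alpha\le1/2$, let $F_\alpha(u)=1-\alpha+\alpha e^u-e^{\alpha u}$. This expression is concave in $\alpha$ and vanishes at $\alpha=0$ and $\alpha=1$. Therefore $0\le F_\alpha\le2F_{1/2}=F$. Also $F_\alpha\to0$ pointwise as $\alpha\to0$.

Define $G_\alpha$ by the minimum in (5), with $F_\alpha$ in place of $F$. With $\kappa_\alpha(R)=\sum_jp_R^x(j)^{1-\alpha}p_R^y(j)^\alpha$, direct minimization gives
$$G_\alpha(R)=(1-\alpha)W_x(R)\big(1-\kappa_\alpha(R)^{1/(1-\alpha)}\big)\ge\tfrac12W_x(R)\big(1-\kappa_\alpha(R)\big).$$
The quantity $\sup_mG_\alpha(R(\theta)\cap[m])$ is at most $G_\infty(\theta)$. By (7) and dominated convergence, it tends to zero almost everywhere as $\alpha\to0$. A second application of dominated convergence, together with (E2), gives
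$$\eta(\alpha):=\sup_m\mathbb E\sum_{t=1}^m\big(1-\kappa_\alpha(R_t)\big)\longrightarrow0 .$$

*Step 3: absolute continuity.* Fix $m$ and $M>1$. Let $\ell_t$ be the likelihood ratio of the first $t$ choices, so that $\ell_0=1$ and $\ell_m=L_m$. Let $T$ be the first $t$ with $\ell_t>M$. Then
$$\mathbb E\ell_{T\wedge m}^\alpha=1-\mathbb E\sum_{t\le T\wedge m}\ell_{t-1}^\alpha\big(1-\kappa_\alpha(R_t)\big)\ge1-M^\alpha\eta(\alpha).$$
Since $\ell_t$ is a martingale of mean one, $\mathbb E[\ell_T^\alpha;T\le m]\le M^{\alpha-1}$. Hence
$$\mathbb EL_m^\alpha\ge1-M^\alpha\eta(\alpha)-M^{\alpha-1}.$$
By (E1), $L_m$ is a nonnegative martingale in $m$, with a limit $L_\infty$. The variables $L_m^\alpha$ are uniformly integrable. Letting $m\to\infty$, then $\alpha\to0$, and then $M\to\infty$ gives $\mathbb P(L_\infty>0)=1$. Finally, $P_y^\infty(\mathcal A)\ge\mathbb E[L_\infty\mathbf 1_{\mathcal A}]$ for every event $\mathcal A$ concerning the order, which proves the lemma. $\square$

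**Proof of Theorem 2.** The affinities $\rho_m$ decrease to a limit. If the limit is zero, the total variation distances tend to one, so the laws are singular. Theorem 1 then gives $\mathcal E_m\ge-\log\rho_m^2\to\infty$.

If the limit is positive, Theorem 1 shows that $\mathcal E_m$ is bounded, and Lemma 2 gives $\mathbb EA_\infty<\infty$. By Lemma 3, $P_x^\infty\ll P_y^\infty$. Exchanging $x$ and $y$ completes the proof. $\square$

In the singular case, Lemma 3 forces $\mathbb EA_m\to\infty$. Lemma 2 then gives a consequence that we need later:
$$\mathcal E_m(x,y)\to\infty\quad\Longrightarrow\quad A_\infty=\infty\ \text{ almost surely}.\tag{8}$$

### A.3 Concentration

**Proof of Lemma 1.** We adapt the entropy method for self-bounding functions (Boucheron et al., 2013). Write $\operatorname{Ent}f=\mathbb Ef\log f-\mathbb Ef\log\mathbb Ef$, and set $\bar g(\emptyset)=0$.

Entropy is subadditive over the independent variables $Y_k$. Conditioning on less can only increase expected conditional entropy. Therefore
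$$\operatorname{Ent}(e^{\lambda B})\le\sum_k\mathbb E\operatorname{Ent}\big(e^{\lambda B}\mid\pi^{(k)}\big),\tag{9}$$
where $\pi^{(k)}$ is the ranking with item $k$ removed.

*Reinserting one item.* Fix $k$ and condition on $\pi^{(k)}$. Let $U_0\supset\dots\supset U_{m-1}=\emptyset$ be its sets of remaining items. Let $\sigma$ be the number of items ranked before $k$. Dividing the probability of $\pi$ by that of $\pi^{(k)}$ shows that
$$\mathbb P(\sigma=t\mid\sigma\ge t)=q_t:=p^x_{U_t\cup k}(k).$$
We have $\bar g(U_t\cup k)=(1-q_t)^3\bar g(U_t)+r_t$, where $r_t\in[0,3q_t]$ is the contribution of the triples that contain $k$. Inserting $k$ changes the sum by
$$\Gamma:=B-\sum_t\bar g(U_t)=\sum_{t<\sigma}\big[\bar g(U_t\cup k)-\bar g(U_t)\big]+\bar g(U_\sigma\cup k).$$
Define
$$X=\sum_{t<\sigma}\big[r_t+3q_t\bar g(U_t)\big]+\bar g(U_\sigma\cup k),\qquad V_k=\sum_{t<\sigma}r_t+\bar g(U_\sigma\cup k)+\bar g(U_\sigma).$$
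Then $|\Gamma|\le X$. Moreover
$$\mathbb E\sum_{t<\sigma}q_t\bar g(U_t)\le\sum_t\mathbb P(\sigma\ge t)\,q_t\,\bar g(U_t)=\mathbb E\bar g(U_\sigma),$$
so $\mathbb EX\le3\mathbb EV_k$.

*Moments.* We use the argument of Khas'minskii (1959). Each of $X$ and $V_k$ has the form $\sum_t\xi_t$, where
$$0\le\xi_t\le6q_t\mathbf 1\{\sigma>t\}+2\cdot\mathbf 1\{\sigma=t\}.$$
Here $\xi_t$ is measurable with respect to the $\sigma$-field $\mathcal F_t$ generated by $\min(\sigma,t+1)$. On $\{\sigma>t\}$ we have $\sum_{u>t}q_u\mathbb P(\sigma\ge u\mid\mathcal F_t)=1$. Hence the tail sums $T_t=\sum_{u\ge t}\xi_u$ satisfy $\mathbb E[T_t\mid\mathcal F_t]\le14$.

Since $T_t^n\le n\sum_{u\ge t}\xi_uT_u^{n-1}$, induction gives $\mathbb E[T_t^n\mid\mathcal F_t]\le n!\,14^n$. The same inequality then gives
$$\mathbb EX^n\le n!\,14^{n-1}\mathbb EX,\qquad\mathbb EV_k^n\le n!\,14^{n-1}\mathbb EV_k .$$
For $|\lambda|\le c$, it follows that
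$$\operatorname{Ent}(e^{\lambda\Gamma})\le\mathbb E\big[\lambda\Gamma e^{\lambda\Gamma}-e^{\lambda\Gamma}+1\big]\le\lambda^2\,\mathbb E\big[X^2e^{|\lambda|X}\big]\le C\lambda^2\mathbb EV_k,$$
and that
$$\mathbb E\big[V_ke^{\lambda\Gamma}\big]\ge\mathbb EV_k-|\lambda|\sqrt{\mathbb EV_k^2\;\mathbb EX^2}\ge\tfrac12\mathbb EV_k .$$
Since $B-\Gamma$ is determined by $\pi^{(k)}$, these two bounds give
$$\operatorname{Ent}(e^{\lambda B}\mid\pi^{(k)})\le C\lambda^2\,\mathbb E[V_ke^{\lambda B}\mid\pi^{(k)}].$$

*Summing over items.* For every ranking, $\sum_kV_k\le5B$. Indeed, a triple contains at most three items, so the terms $r_t$ contribute at most $3B$. Each of the other two terms contributes at most $B$. Hence (9) gives $\operatorname{Ent}(e^{\lambda B})\le C\lambda^2\mathbb E[Be^{\lambda B}]$.

With $\psi(\lambda)=\log\mathbb Ee^{\lambda B}$, this reads $(\psi/\lambda)'\le C\psi'$. Integrating between $0$ and $\lambda$ gives $\psi(\lambda)\le\lambda\mathbb EB/(1-C\lambda)$ for small $\lambda$ of either sign. This proves the lemma. $\square$

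For a function $g$ of three items, define
$$Z(g)=\sum_t\sum_{j,j'}p^x_t(j)\,p^x_t(j')\,g(\pi_t,j,j').$$
A function of two items is treated as constant in its third argument.

**Lemma 4.** *Let $g$ take values in $[0,1]$, and let $f:[m]^2\to[-1,1]$ be antisymmetric. For $\eta\in(0,1)$ and $y\ge1$, each of the following holds with probability at least $1-Ce^{-y}$, where $C_\eta$ depends only on $\eta$:*
$$|Z(g)-\mathbb EZ(g)|\le\eta\,\mathbb EZ(g)+C_\eta y,\qquad |Z(f)|\le\eta\sum_{i\ne j}c_{ij}f(i,j)^2+C_\eta y .$$

*Proof.* Let $B$ be as in Lemma 1. The difference $Z(g)-B$ is a sum of martingale increments in $[-1,1]$, whose conditional variances sum to at most $B$. Hence, for $|\lambda|\le1$,
$$\mathbb E\exp\{\lambda(Z(g)-B)-\lambda^2B\}\le1.$$
Apply Markov's inequality to this bound and to Lemma 1, with $\lambda=\pm c\eta$.

By antisymmetry, $Z(f)$ is itself a sum of martingale increments in $[-1,1]$. Its conditional variances sum to at most the variable $B$ associated with $f^2$, whose mean is $\sum_{i\ne j}c_{ij}f(i,j)^2$. The same argument applies. $\square$

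### A.4 The finite-sample bound

In this subsection $p_t=p_t^{\beta^\star}$, $c_{ij}=c_{ij}(\beta^\star)$ and $K=s\log2s+\log(1/\delta)$. For $h\in\mathbb R^s$, let
$$f_h(i,j)=\tau\big(h^\top(z_i-z_j)\big),\qquad D(h)=\sum_{i\neq j}c_{ij}f_h(i,j)^2,$$
$$N_1(h)=Z(f_h^2),\qquad N_2(h)=\sum_t\operatorname{Var}_{J\sim p_t}f_h(\pi_t,J).$$
Then $S(\beta^\star,h)=Z(f_h)$ and $\mathbb EN_1(h)=D(h)$. We also have
$$\mathbb EN_2(h)\ge D(h)/6.\tag{10}$$

To see (10), let $I,J,J'$ be independent draws from $p_t$. The conditional mean of the $t$th term of $N_2(h)$ is $\frac12\mathbb E(f_h(I,J)-f_h(I,J'))^2$. Condition on the sorted values $a_1\le a_2\le a_3$ of $h^\top z$ at these three draws. With probability at least $1/3$, the value at $I$ is $a_2$. The square then equals
$$\big(\tau(a_3-a_2)+\tau(a_2-a_1)\big)^2\ge\tau(a_3-a_1)^2.$$
Since $\tau(a_3-a_1)^2\ge f_h(I,J)^2$ always, (10) follows.

**Lemma 5.** *With probability at least $1-\delta$, simultaneously for all $h\in\mathbb R^s$,*
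$$N_1(h)\le9D(h)+CK,\qquad D(h)\le50N_2(h)+CK,\qquad|Z(f_h)|\le10^{-8}D(h)+CK .$$

*Proof.* It suffices to treat $\|h\|\le\varrho$ with constants independent of $\varrho$, and then let $\varrho\to\infty$. For $M=1,2,4,\dots$, say that $h$ has *level* $M$ if $M$ is the smallest of these numbers with $D(h)\le M$. Fix $M$.

*Step 1: coordinates.* In the compact set $\{\|h\|\le\varrho,\ D(h)\le M\}$, which has nonempty interior, choose $h_1,\dots,h_s$ with largest absolute determinant. By Cramer's rule, every point of the set equals $\sum_ka_kh_k$ for some $a\in[-1,1]^s$. This is the barycentric spanner of Awerbuch and Kleinberg (2004).

For a pair of items, let $v=v(i,j)$ have coordinates $v_k=h_k^\top(z_i-z_j)$, so that $f_h=\tau(a^\top v)$. Call the pair *small* if $\|v\|_1\le1$, and *large* otherwise. On small pairs, $f_h=a^\top v$. On large pairs, $\sum_k\tau(v_k)^2\ge1/s$. The large pairs therefore have total weight $\sum c_{ij}\le s^2M$.

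*Step 2: cutting the cube.* We cover $[-1,1]^s$ by at most $(2sM)^{Cs}$ simplices with two properties:

- each simplex has $\ell_\infty$ diameter at most $1/(sM)$;
- if $o(i,j)$ is the oscillation of $\tau(a^\top v)$ over the simplex for large pairs, and zero for small pairs, then $\sum_{i\ne j}c_{ij}o(i,j)\le1$.

We follow the random sampling construction of Clarkson (1987). For each large pair, give the hyperplanes $\{a:a^\top v=r\}$, $r\in[-1,1]$, the measure $c_{ij}\,dr$. The total measure is at most $2s^2M$. For any simplex, $\sum c_{ij}o(i,j)$ equals the measure of the hyperplanes that strictly separate two of its vertices.

As sets of pairs $(v,r)$, these families are a fixed Boolean combination of $2(s+1)$ halfspaces in $\mathbb R^{s+1}$. They therefore form a class of VC dimension at most $Cs^2\log2s$. The $\varepsilon$-net theorem (Haussler and Welzl, 1987) says that, in a class of VC dimension $d$, some $C(d/\varepsilon)\log(2d/\varepsilon)$ points meet every set of probability at least $\varepsilon$. So there are at most $(2sM)^C$ hyperplanes that meet every such family of measure greater than one.

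Add the hyperplanes $a_k=l/(sM)$ for all $k$ and all integers $|l|\le sM$. This gives $N\le(2sM)^C$ hyperplanes in total. They cut the cube into polytopes, which we subdivide barycentrically. No chosen hyperplane strictly separates two vertices of a resulting simplex, so both properties hold.

Each simplex corresponds to a flag of faces of dimensions $0,\dots,s$. Such a flag is determined by an ordered list of $s$ hyperplanes, which specifies the affine hulls of its faces, and by a choice of side at each increase of dimension. Hence there are at most $(2N)^s$ simplices.

*Step 3: a union bound.* For every simplex containing the coordinates of a point of level $M$, fix one such point $h^\circ$. Let $f^{(k)}=v_k\mathbf 1_{\rm small}$. This function is antisymmetric, and $\sum c_{ij}(f^{(k)})^2\le M$. For any $h$ with coordinates in the same simplex as $h^\circ$,
$$(f_h-f_{h^\circ})^2\le e:=\frac{\|v\|_1^2}{(sM)^2}\mathbf 1_{\rm small}+2o,$$
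$$|Z(f_h)-Z(f_{h^\circ})|\le\frac1{sM}\sum_k|Z(f^{(k)})|+Z(o).$$
Here $0\le e\le4$ and $\mathbb EZ(e)\le3$, while $0\le o\le2$ and $\mathbb EZ(o)\le1$.

Set $y=Cs\log(2sM)+\log(1/\delta)$, with $C$ large. Apply Lemma 4, after rescaling by constants, and use (10). Outside an event of probability $\delta/(2M)$, for all simplices and all $k$,
$$Z(e)+Z(o)\le Cy,\qquad|Z(f^{(k)})|\le M+Cy,\qquad|Z(f_{h^\circ})|\le10^{-9}M+Cy,$$
$$N_1(h^\circ)\le2M+Cy,\qquad N_2(h^\circ)\ge M/24-Cy .$$
We also have $N_1(h)\le2N_1(h^\circ)+2Z(e)$ and $N_2(h^\circ)\le2N_2(h)+2Z(e)$. Thus every $h$ of level $M$ satisfies
$$N_1(h)\le4M+Cy,\qquad N_2(h)\ge M/48-Cy,\qquad|Z(f_h)|\le10^{-9}M+Cy .$$

Finally, $D(h)\le M\le2D(h)+1$. For any $\eta\in(0,1)$ we have $s\log M\le\eta M+s\log(s/\eta)$, so each term $Cy$ is at most $10^{-9}M+C'K$ for an absolute constant $C'$. Summing the failure probabilities over $M$ proves the lemma. $\square$

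The remaining ingredient is deterministic and concerns a single choice.

**Lemma 6.** *Let $p$ and $q\propto pe^\Delta$ be distributions on a finite set, with affinity $\kappa$. For $a\in\mathbb R$, let $u_j=\tau(\Delta_j-a)$ and $d=\mathbb E_qu-\mathbb E_pu$. Then*
$$\operatorname{Var}_pu\le3d,\qquad 1-\kappa^2\le6\,\mathbb E_pu^2+14d,\qquad\operatorname{Var}_pu\le11(1-\kappa^2).$$

*Proof.* Let $p_r\propto pe^{ru}$ for $r\in[0,1]$. Both $u$ and $q/p_1\propto e^{\Delta-u}$ are nondecreasing functions of $\Delta$, so $\mathbb E_qu\ge\mathbb E_{p_1}u$. Since $p_r\ge e^{-2r}p$,
$$d\ge\int_0^1\operatorname{Var}_{p_r}u\,dr\ge\tfrac13\operatorname{Var}_pu .$$
By symmetry, $\operatorname{Var}_qu\le3d$ as well.

Next, Lagrange's identity gives
$$1-\kappa^2=\sum_{\Delta_j>\Delta_i}p_iq_j\big(1-e^{-(\Delta_j-\Delta_i)/2}\big)^2\le\sum_{i,j}p_iq_j\,\tau(\Delta_j-\Delta_i)^2\le2\mathbb E_pu^2+2\mathbb E_qu^2 .$$
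Since $0\le d\le2$,
$$\mathbb E_qu^2\le3d+2(\mathbb E_pu)^2+2d^2\le7d+2\mathbb E_pu^2.$$
These two displays prove the second inequality.

For any $\gamma\in\mathbb R$,
$$\operatorname{Var}_pu\le\mathbb E_p\min\{(\Delta-\gamma)^2,4\}\le11\,\mathbb E_pF(\Delta-\gamma).$$
Minimizing over $\gamma$ and using (5) proves the third. $\square$

**Proof of Theorem 3.** Work on the event of Lemma 5. For any $h$, apply Lemma 6 at each step, with $p=p_t$, $q=p_t^{\beta^\star+h}$ and $a=h^\top z_{\pi_t}$. Let $d(h)$ be the sum of the resulting values of $d$, and write $H(h)=H(\beta^\star,\beta^\star+h)$. Then
$$d(h)=S(\beta^\star,h)+S(\beta^\star+h,-h),$$
$$N_2(h)\le3d(h),\qquad H(h)\le6N_1(h)+14d(h),\qquad N_2(h)\le11H(h).$$
Combining these inequalities with Lemma 5 gives, for all $h$,
$$D(h)\le550H(h)+CK,\qquad H(h)\le8114\,d(h)+CK.\tag{11}$$

The first inequality in (11) and Lemma 5 give $S(\beta^\star,h)\le10^{-5}H(h)+CK$ for all $h$. Hence $\Phi(\beta^\star)\le CK$, and so $\Phi(\hat\beta)\le CK$.

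Put $\hat h=\hat\beta-\beta^\star$. In (3), test each of $\beta^\star$ and $\hat\beta$ against the other. Since (2) is symmetric,
$$d(\hat h)-2\cdot10^{-5}H(\hat h)\le\Phi(\beta^\star)+\Phi(\hat\beta)\le CK .$$
Now (11) gives $H(\hat h)\le0.17\,H(\hat h)+CK$. Therefore $H(\hat h)\le CK$, and then $D(\hat h)\le CK$. $\square$

### A.5 The characterization

**Proof of Theorem 4.** Clearly (d) implies (a). Under (a), the estimator distinguishes any two parameters with vanishing error. Their laws are then singular, and Theorem 2 gives (b).

*Consistency at one point.* Suppose that $\mathcal E_m(\beta,\beta+h)\to\infty$ for every $h\ne0$. Let $A_m(h)$ be the variable (6) for the parameters $\beta$ and $\beta+h$. Consider the random set
$$\mathcal C=\{h\in\mathbb R^s:A_\infty(h)<\infty\}.$$
It contains $0$. By (8), each fixed $h\ne0$ lies outside it almost surely. We show that in fact $\mathcal C=\{0\}$ almost surely.

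The function $F$ decreases on $(-\infty,0]$ and increases on $[0,\infty)$. Taking a convex combination of the minimizers in (5) therefore gives, for $r\in[0,1]$,
$$A_m\big(rh+(1-r)h'\big)\le A_m(h)+A_m(h').\tag{12}$$
So $\mathcal C$ is convex.

Each $A_m$ is continuous in $h$, and the sequence increases. For a compact set $Q$, the event that $\mathcal C$ meets $Q$ is therefore the measurable event
$$\Big\{\sup_m\min_{h\in Q}A_m(h)<\infty\Big\}.\tag{13}$$
This event is preserved when the $Y_j$ are decreased, and when all of them are multiplied by one positive constant.

We now use an argument in the style of Bollobás and Thomason (1987). If $Y'$ is an independent copy of $Y$, then the coordinatewise minimum, doubled, has the same law as $Y$. It can fail (13) only if both $Y$ and $Y'$ fail it. The failure probability $p$ thus satisfies $p\le p^2$, so it is zero or one.

Apply this to all closed balls with rational center and radius. It follows that the closure of $\mathcal C$ is almost surely equal to a fixed convex set. If that set were not $\{0\}$, its relative interior would contain a fixed $h\ne0$. A convex subset of $\mathbb R^s$ contains the relative interior of its closure. Hence $h\in\mathcal C$ almost surely, contradicting (8). This proves $\mathcal C=\{0\}$.

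Fix $\varepsilon>0$. Taking $Q$ to be a sphere in (13), we obtain
$$e_m(\beta):=\mathbb E_\beta\exp\Big(-\min_{\|h\|=\varepsilon}A_m(h)\Big)\downarrow0 .$$

Let $\hat h=\hat\beta_m-\beta$, and let $K_\delta$ be the bound in Theorem 3. Since $\hat h$ is a function of the ranking, (6) gives $\mathbb E[A_m(\hat h)\mid\pi]=H(\beta,\hat\beta_m)$. By Theorem 3 and Markov's inequality, $A_m(\hat h)\le K_\delta/\delta$ with probability at least $1-2\delta$.

If $\|\hat h\|\ge\varepsilon$, then (12) with $h'=0$ gives $\min_{\|h\|=\varepsilon}A_m(h)\le A_m(\hat h)$. Therefore
$$\mathbb P_\beta\big(\|\hat\beta_m-\beta\|\ge\varepsilon\big)\le2\delta+e^{K_\delta/\delta}\,e_m(\beta).\tag{14}$$
Because $K_\delta$ does not depend on $m$, this proves consistency at $\beta$.

*(b) implies (c).* Write $Y_j$ as $e^{-\beta^\top z_j}$ times a standard exponential. Then $A_m(h)$ is jointly continuous in $(\beta,h)$, so $e_m$ is continuous. Under (b), it decreases to zero at every $\beta$. Dini's theorem makes the convergence uniform on compact sets, and (14) gives (c).

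*(c) implies (d).* Choose $m_1<m_2<\cdots$ such that
$$\sup_{\|\beta\|\le l}\mathbb P_\beta\big(\|\hat\beta_{m_l}-\beta\|\ge1/l\big)\le2^{-l}.$$
Report $\hat\beta_{m_l}$ whenever $m_l\le m<m_{l+1}$. By Borel–Cantelli, this estimator is almost surely consistent. $\square$

### A.6 Failure of maximum likelihood

**Proof of Theorem 5.** Write $\beta=(\beta_0,\beta_1,\beta_2,\beta_3)$ and $\Theta=\{1\}\times[-1,1]^3$. We add items in stages.

*Probes.* Each stage begins with four pairs of items. In the $l$th pair, one item has feature vector zero and the other has the $l$th standard basis vector. By (E1), the outcomes of these pairs are independent across stages. Their empirical log-odds estimate $\beta$ consistently, so (a) holds.

Let $p_0>0$ be the smallest probability of any ranking of the items added so far, over all $\beta\in\Theta$. Choose an integer $n\ge11$ with $n^{-2/5}<p_0e^{-4}/4$. For $j=1,\dots,n$, put
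$$Q_\beta(j)=4^{n-j}(n\beta_1+j\beta_2).$$

*Tests and guards.* The stage ends with $2n$ further pairs. We say that a pair is *upset* if its second item precedes its first. Choose the difference of the two feature vectors so that the log-odds of an upset are
$$(\log n)\big(Q_\beta(j)-\beta_0\big)\quad\text{for test pair }j,$$
$$(\log n)\big(8Q_\beta(j)-8\beta_3-2\beta_0\big)\quad\text{for guard pair }j .$$
This is possible because both expressions are linear in $\beta$.

Give the first item of the $l$th new pair the feature vector $(-lb,0,0,0)$. Call a ranking *separated* if it lists all the earlier items first, followed by the new pairs, one pair after another. The orders within the pairs and the order of the earlier items are independent, and their laws do not depend on $b$. We can therefore take $b$ so large that, conditionally on any values of these orders, the ranking is separated with probability at least $3/4$ for every $\beta\in\Theta$.

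Let $m$ be the number of items at the end of the stage. Under $\beta^\star$, the probability that exactly one test pair and no guard pair is upset is at least $(n/(n+1))^n(1-1/n)\ge1/3$. With probability at least $1/4$, the ranking is also separated. Consider such a ranking, and let $k$ be the index of the upset test pair.

*Parameters near the truth have small likelihood.* Suppose that $\|\beta-\beta^\star\|_\infty\le1/10$. If $Q_\beta(k)\le1/2$, the upset of test pair $k$ has probability at most $n^{-2/5}$. If $Q_\beta(k)>1/2$, guard pair $k$ has log-odds at least $\log n$, so its observed outcome has probability at most $1/n$. In both cases, the likelihood of $\beta$ is at most $n^{-2/5}$.

*A distant parameter does better.* Take
$$\beta=\big(1,\ 4^{k-n}(1-k)/n,\ 4^{k-n},\ 1\big)\in\Theta,\qquad\text{so that}\qquad Q_\beta(j)=4^{k-j}(1+j-k).$$
Then $Q_\beta(k)=1$, $Q_\beta(j)\le0$ for $j<k$, and $0\le Q_\beta(k+i)\le2^{-i}$ for $i\ge1$.

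Test pair $k$ is upset with probability $1/2$. Since $n^u\le1+2u\sqrt n$ for $0\le u\le1/2$, the upset odds of the other test pairs sum to at most $1+2/\sqrt n\le3$. The upset odds of the guard pairs sum to at most $1/n$. The observed pair outcomes thus have probability at least $e^{-4}/2$. The likelihood of this $\beta$ is therefore at least
$$p_0\cdot\tfrac12e^{-4}\cdot\tfrac34>n^{-2/5}.$$
The argument applies at the end of every stage, which proves the theorem. $\square$
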